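# MIXTURES OF STATIONARY POLICIES FOR STOPPING AND CONTROL PROBLEMS: EXACT EQUIVALENCE UNDER TERMINATION OR σ-FINITENESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many randomized stationary policies must be mixed in order to reproduce an infinite occupation measure exactly. The model is a Markov decision process with Borel state and action spaces and a fixed initial distribution. No continuity, compactness, or absorption condition is imposed. If a policy terminates almost surely and its state occupation measure is σ-finite, then its occupation measure is the average of those of two stationary policies. Under termination alone, countably many stationary policies suffice. Under σ-finiteness alone, an integral mixture suffices. Examples show that each of the three conclusions is best possible, and that no mixture need exist when both hypotheses fail. In particular, every almost surely finite stopping time of a Markov chain has the same running and stopped occupation measures as a countable mixture of stationary stopping rules.

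*Keywords:* Markov decision process; optimal stopping; occupation measure; stationary policy; mixture; convex analytic approach; phantom solution

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60G40, 60J05

## 1. Introduction

This paper concerns the step of the convex analytic approach in which an arbitrary control policy is replaced by a stationary one. The occupation measure of the policy is disintegrated with respect to the state, and the resulting kernel is used as a policy. If the occupation measure is finite, this stationary policy reproduces it exactly. Memory can then be discarded for all total cost criteria at once. We refer to [2] and [1, Theorem 8.1] for countable models, and to [6], [8], and [15, Lemma 2] for general state spaces.

For infinite occupation measures the step fails, as Feinberg and Sonin [9] showed. In [11], σ-finiteness is proposed as a substitute for finiteness, but Example 6.1 below shows that it does not yield a single equivalent stationary policy. Infinite occupation measures already occur in optimal stopping, whenever the stopping time has infinite mean. Dufour and Piunovskiy [5] studied this situation. They observed that the linear program has *phantom* solutions, which correspond to no policy, and that occupation measures need not be σ-finite. They replaced equality by domination: given finitely many nonnegative costs, they constructed a stationary policy, depending on the costs, that performs at least as well. This was extended to control models in [4].

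Related results concern mixtures, in which a stationary policy is drawn at random at time 0. Finite mixtures of deterministic policies are obtained for finitely many criteria in [7], [8], and [15], where the relevant occupation measures are finite. In [13] absorption is not required, but the policies depend on time. For a transient Markov process, a stopping distribution is a mixture of hitting distributions [10]. None of these works reproduces a general infinite occupation measure of a controlled process.

We show that mixtures restore exact equality, and we find the number of components required. The answer depends on whether the policy terminates almost surely, and on whether its state occupation measure is σ-finite. The worst cases are as follows.

| | σ-finite | not σ-finite |
|---|---|---|
| terminating | two | countably many |
| not terminating | an uncountable mixture | no mixture need exist |

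The statements do not involve costs. They therefore apply to costs of either sign, to infinitely many constraints, to a prescribed terminal distribution, and to nonlinear functions of the occupation measure.

The main tool, Proposition 3.1, splits an occupation measure by serving the actions at each state in a fixed order of priority. It is related to the filling scheme [16], to the stacks of instructions of [3], and to the divisible sandpile [12]. The idea of fixing a stationary policy on an increasing sequence of sets goes back to Ornstein [14].

Section 2 describes the model and states the main theorem. Section 3 presents the splitting result. Terminating policies are treated in Section 4 and σ-finite policies in Section 5. The examples in Section 6 establish sharpness. The more technical proofs are collected in Appendix A.

We use the following notation. Measures take values in $[0,\infty]$, and inequalities and monotone limits of measures are setwise. We write $\mu(f)=\int f\,\mathrm d\mu$, and $f\mu$ is the measure with density $f$. For a measure $\mu$ on $E\times A$, its marginal on $E$ is $\bar\mu$. For a measure $\alpha$ and a kernel $\varphi$, $\alpha\otimes\varphi$ is the measure $\alpha(\mathrm dx)\varphi(\mathrm da\mid x)$. The kernel $\mathbb I_p$ is multiplication by the function $p$, and $\mathbb I_B=\mathbb I_{\mathbf 1_B}$. A countable sum of finite measures has the same null sets as some finite measure, and it has a $[0,\infty]$-valued density with respect to any finite measure that dominates it.

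## 2. Problem formulation

### 2.1. Control model

Let $E$ and $A$ be Borel spaces. The set $K\subset E\times A$ of admissible pairs is Borel and contains the graph of a measurable map from $E$ to $A$. Let $P$ be a substochastic kernel on $E$ given $K$, and let $\nu$ be the initial distribution. When action $a$ is used in state $x$, the process terminates with probability
$$e(x,a)=1-P(E\mid x,a).$$

Policies may be randomized and past-dependent. For a policy $\pi$, let $m_t$ be the distribution of the state-action pair at time $t$, on the event that the process has not terminated earlier. Then $\bar m_0=\nu$ and $\bar m_{t+1}=m_tP$. The occupation measure $\mu^\pi=\sum_{t\ge0}m_t$ satisfies
$$\bar\mu^\pi=\nu+\mu^\pi P.$$
The measure $e\mu^\pi$ is the distribution of the last state-action pair, and $\mu^\pi(e)$ is the probability of termination.

**Definition 2.1.** The policy $\pi$ is *terminating* if $\mu^\pi(e)=1$. It is *σ-finite* if $\bar\mu^\pi$ is σ-finite.

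A stationary policy is a stochastic kernel $\varphi$ on $A$ given $E$ that selects admissible actions. Let $P_\varphi$ and $e_\varphi$ be the averages of $P$ and $e$ under $\varphi$. For a finite measure $\eta$ on $E$ and a Borel set $B$, put
$$\mu_\eta^{\varphi,B}=\Big(\sum_{t\ge0}\eta\,\mathbb I_B(P_\varphi\mathbb I_B)^t\Big)\otimes\varphi .$$
This is the occupation measure of $\varphi$, started from $\eta$, before the first visit to $B^c$. We write $\mu^\varphi_\eta=\mu_\eta^{\varphi,E}$, so that $\mu^\varphi=\mu_\nu^\varphi$.

A measure $M$ on $K$ *follows $\varphi$ on $B$* if its restriction to $B\times A$ equals $(\bar M\mathbb I_B)\otimes\varphi$. If $\bar M$ is σ-finite, then $M$ follows some stationary policy on $E$, by disintegration. Iterating the equation $\bar M=\eta+MP$ gives
$$\mu_\eta^{\varphi,B}\le M\quad\text{whenever }\bar M=\eta+MP\text{ and }M\text{ follows }\varphi\text{ on }B. \tag{2.1}$$

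**Definition 2.2.** A *mixture of stationary policies* consists of a Borel probability space $(\Omega,Q)$ and stationary policies $\varphi_\omega(\mathrm da\mid x)$ that are jointly measurable in $(\omega,x)$. Its occupation measure is $\int\mu^{\varphi_\omega}Q(\mathrm d\omega)$.

### 2.2. Main result

**Theorem 2.1.** *Let $\pi$ be a policy.*

(a) *If $\pi$ is terminating and σ-finite, then, for every $\theta\in(0,1)$, there exist terminating stationary policies $\varphi_1$ and $\varphi_2$ such that*
$$\mu^\pi=\theta\mu^{\varphi_1}+(1-\theta)\mu^{\varphi_2}.$$

(b) *If $\pi$ is terminating, then, for every infinite sequence of positive numbers $(\theta_i)_{i\ge1}$ with sum 1, there exist terminating stationary policies $\varphi_i$ such that*
$$\mu^\pi=\sum_{i\ge1}\theta_i\mu^{\varphi_i}.$$

(c) *If $\pi$ is σ-finite, then $\mu^\pi$ is the occupation measure of a mixture of stationary policies.*

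*Proof.* See Sections 4 and 5.

**Corollary 2.1.** *For a terminating policy $\pi$, the least number of stationary policies in a mixture with occupation measure $\mu^\pi$ is $1$, $2$, or $\aleph_0$. It is $\aleph_0$ if and only if $\pi$ is not σ-finite.*

*Proof.* Every component of positive weight in such a mixture is terminating. It thus suffices to show that a terminating stationary policy $\varphi$ is σ-finite. We have $\bar\mu^\varphi(P_\varphi^te_\varphi)\le1$ for all $t$. Hence $\sum_t2^{-t}P_\varphi^te_\varphi$ is $\bar\mu^\varphi$-integrable, and it is positive $\bar\mu^\varphi$-almost everywhere (a.e.). ∎

**Corollary 2.2.** *For every terminating policy $\pi$ and every $\varepsilon>0$, there is a terminating stationary policy $\varphi$ with $\mu^\varphi\le(1+\varepsilon)\mu^\pi$.*

*Proof.* Take $\theta_1=1/(1+\varepsilon)$ in Theorem 2.1(b). ∎

**Remark 2.1.** A policy is σ-finite as soon as it has finite total cost for some strictly positive running cost that depends on the state only. Consider any constrained problem whose objective and constraints are functions of $\mu^\pi$. If the constraints bound such a cost and require termination, then a fair lottery between two stationary policies attains everything that a feasible policy can attain.

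### 2.3. Optimal stopping

Let $\{x_t\}$ be a Markov chain on $E$ with kernel $S$ and initial distribution $\nu$, relative to an arbitrary filtration, and let $\tau$ be a stopping time. As in [5], the running and stopped occupation measures are
$$\mu_o(\Gamma)=\mathrm E\sum_{t<\tau}\mathbf 1_\Gamma(x_t),\qquad \mu_\tau(\Gamma)=\mathrm P[\tau<\infty,\ x_\tau\in\Gamma].$$
Take $A=\{0,1\}$, $P(\cdot\mid x,0)=S(\cdot\mid x)$, and $P(\cdot\mid x,1)=0$. The distributions $m_t$ of $(x_t,\mathbf 1_{\{\tau=t\}})$ on $\{\tau\ge t\}$ satisfy $\bar m_0=\nu$ and $\bar m_{t+1}=m_tP$. Disintegrating them gives a policy with occupation measure $\mu_o\otimes\delta_0+\mu_\tau\otimes\delta_1$.

By Theorem 2.1(b), if $\tau<\infty$ almost surely, then $(\mu_o,\mu_\tau)$ is generated exactly by a rule of the following form. Draw an integer $i$ at time 0, and thereafter stop in state $x$ with probability $p_i(x)$. No assumption on $S$ or on $\mathrm E\tau$ is needed. By Theorem 2.1(c), the same holds with a general random index when $\mu_o$ is σ-finite, even if $\tau$ may be infinite.

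## 3. Splitting of flows

In Sections 3–5 the policy $\pi$ is fixed, and $m=\mu^\pi=\sum_tm_t$.

**Definition 3.1.** Let $\eta$ be a finite measure on $E$.

- A *subflow from $\eta$* is a finite measure $\rho$ on $K$ with $\bar\rho\le\eta+\rho P$. Its *residual* is $\eta+\rho P-\bar\rho$.
- A *flow from $\eta$* is a measure $M$ on $K$ that satisfies $\bar M=\eta+MP$ and is the limit of an increasing sequence $(\rho_n)_{n\ge0}$ of subflows from $\eta$. Such a sequence is called *exhausting*, and $M-\rho_n$ denotes $\lim_j(\rho_j-\rho_n)$.
- The flow is *terminating* if $M(e)=\eta(E)$, and *σ-finite* if $\bar M$ is σ-finite.
- An exhausting sequence is *full* if all its terms have the same null sets as $m$. A flow is *full* if it has a full exhausting sequence.

**Remark 3.1.** (a) The residual of $\rho$ has mass $\eta(E)-\rho(e)$. Hence an increasing limit $M$ of subflows from $\eta$ satisfies $M(e)\le\eta(E)$. If equality holds, the residuals tend to 0, and so $M$ is a flow.

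(b) If $M_i$ is a flow from $\eta_i$ and $\sum_i\eta_i$ is finite, then $\sum_iM_i$ is a flow from $\sum_i\eta_i$. An exhausting sequence is $\sum_{i\le n}\rho^i_n$, where $(\rho^i_n)_n$ exhausts $M_i$.

(c) The measure $m$ is a full flow from $\nu$: take $\rho_n=\sum_t2^{-(t-n)^+}m_t$.

The next result splits a flow into two parts. The first follows a prescribed stationary policy on a set $D$. The bound (3.1) on the second part is used to show that $D$ is large.

**Proposition 3.1.** *Let $M$ be a flow from $\eta$ that is terminating or σ-finite, with exhausting sequence $(\rho_n)$. Suppose that $\rho_0$ follows $\varphi$ on $E$, and that every $\rho_n$ follows $\varphi$ on a Borel set $B$, possibly empty. Let $u\in(0,1)$. Then there exist a Borel set $D$ and a decomposition $M=M'+M''$ with the following properties.*

(a) *$M'$ is a flow from $u\eta$, and $\bar M'(D)<\infty$. It has an exhausting sequence whose terms are at least $u\rho_0$ and follow $\varphi$ on $B\cup D$.*

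(b) *$M''$ is a flow from $(1-u)\eta$. It has an exhausting sequence whose terms follow $\varphi$ on $B$, and*
$$M''\le(1-u)\mu_\eta^{\varphi,D}+(M-\rho_0). \tag{3.1}$$

(c) *If $M$ is terminating, then so are $M'$ and $M''$, and*
$$\mu_\eta^{\varphi,D}(e)\ge\eta(E)-\frac{(M-\rho_0)(e)}{1-u}. \tag{3.2}$$

*Proof.* See Appendix A.

Estimate (3.2) does not involve the total mass of $M-\rho_0$, which may be infinite. The following lemma excludes phantom solutions.

**Lemma 3.1.** *Let $\varphi$ be a stationary policy.*

(a) *If $\bar\mu^\varphi(B^c)=0$ and the restriction of $m$ to $B\times A$ is absolutely continuous with respect to $\bar m\otimes\varphi$, then $m\ll\mu^\varphi$.*

(b) *Suppose that $\varphi$ is terminating. Let $M$ follow $\varphi$ on $E$, with $\bar M$ σ-finite, $\bar M=\nu+MP$, $M(e)=1$, and $M\ll\mu^\varphi$. Then $M=\mu^\varphi$.*

*Proof.* See Appendix A.

The last lemma of this section shows that components can be removed one at a time without leaving a remainder.

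**Lemma 3.2.** *Let $(\theta_i)_{i\ge1}$ be positive with sum 1. Put $r_i=\sum_{j>i}\theta_j$ and $U_i=\theta_{i+1}/r_i$ for $i\ge0$. Let $\mathcal N$ be a set of full flows from $\nu$ that contains $m$, and let $\mathcal C$ be a set of occupation measures. Suppose that, for every $i\ge0$, every $N\in\mathcal N$, and every term $\rho$ of a full exhausting sequence of $N$, we can write*
$$N=U_iM+(1-U_i)N',\qquad \rho\le M,\quad M\in\mathcal C,\quad N'\in\mathcal N.$$
*Then $m=\sum_i\theta_iM_i$ for some $M_i\in\mathcal C$.*

*Proof.* See Appendix A.

## 4. Terminating policies

### 4.1. Two stationary policies

We show that a generic splitting of $m$, in the sense of Baire category, has the required property.

*Proof of Theorem 2.1(a).* Write $m=\bar m\otimes\psi$. Let $\bar\lambda$ be a probability measure equivalent to $\bar m$, and put $\lambda=\bar\lambda\otimes\psi$.

Let $\mathcal P$ be the set of measurable $g\colon K\to[0,1]$ such that $gm$ is a flow from $\theta\nu$ and $(1-g)m$ is a flow from $(1-\theta)\nu$. Both flows are terminating, by Remark 3.1(a) and the equality $m(e)=1$. The set $\mathcal P$ is convex and contains the constant $\theta$. Its closure $\mathcal S$ in $L^1(\lambda)$ is a complete metric space. Since $\bar m$ is σ-finite and $mP\le\bar m$, dominated convergence gives
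$$\overline{gm}=\theta\nu+(gm)P,\qquad (gm)(e)=\theta\qquad\text{for }g\in\mathcal S. \tag{4.1}$$

Put $\bar g(x)=\int g(x,a)\psi(\mathrm da\mid x)$. Define $\varphi_g=(g/\bar g)\psi$ on $\{\bar g>0\}$ and $\varphi_g=\psi$ elsewhere. By (2.1), $\theta\mu^{\varphi_g}\le gm$. Let $q(g)=\mu^{\varphi_g}(e)$ be the probability that $\varphi_g$ terminates.

*Step 1: $q$ is lower semicontinuous on $\mathcal S$.* Let $g_n\to g$. On $\{\bar g>0\}$ we have, in total variation,
$$\|\varphi_{g_n}(\cdot\mid x)-\varphi_g(\cdot\mid x)\|\le\frac2{\bar g(x)}\int|g_n-g|(x,a)\,\psi(\mathrm da\mid x),$$
and the right-hand side tends to 0 in $\bar\lambda$-measure. Each $\nu P_{\varphi_g}^t$ is absolutely continuous with respect to $\bar\lambda$ and is carried by $\{\bar g>0\}$. By induction on $t$, $(\nu P^t_{\varphi_{g_n}})\otimes\varphi_{g_n}\to(\nu P^t_{\varphi_g})\otimes\varphi_g$ in total variation. Thus $q$ is a sum of nonnegative continuous functions.

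*Step 2: the set $\{q>1-\varepsilon\}$ is dense in $\mathcal S$ for every $\varepsilon>0$.* Take $g\in\mathcal P$ and $\delta\in(0,1)$, and put
$$g_\delta=g+\delta(1-g),\qquad\theta'=\theta+\delta(1-\theta),\qquad u=\theta/\theta'.$$
Then $M=g_\delta m$ is a terminating flow from $\theta'\nu$. Let $(\rho_n)$ exhaust it. Apply Proposition 3.1 to the sequence $(\rho_j)_{j\ge n}$, with $B=\emptyset$ and a policy $\varphi$ followed by $\rho_n$. Write $M'=g'm$. Since
$$(1-g')m=M''+(1-\delta)(1-g)m,$$
we have $g'\in\mathcal P$. From $u\rho_n\le M'\le M$ we obtain
$$\|g'-g\|_{L^1(\lambda)}\le\delta+(1-u)+\|g_\delta-\mathrm d\rho_n/\mathrm dm\|_{L^1(\lambda)}.$$
The policies $\varphi_{g'}$ and $\varphi$ agree $\bar M'$-a.e. on $D$. In view of (2.1), this gives $\mu_\nu^{\varphi_{g'},D}=\mu_\nu^{\varphi,D}$. Hence, by (3.2),
$$q(g')\ge1-\frac{(M-\rho_n)(e)}{(1-u)\theta'}.$$
It remains to choose first $\delta$ small and then $n$ large.

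*Step 3: conclusion.* By symmetry, Steps 1 and 2 also hold for the termination probability of $\varphi_{1-g}$. Moreover, the set
$$\{g\in\mathcal S:\lambda(g\in\{0,1\})<\varepsilon\}$$
is open, because $\{0,1\}$ is closed. It is dense, because it contains $(1-\delta)g+\delta\theta$ for all $g\in\mathcal S$ and $\delta\in(0,1)$.

By Baire's theorem, there exists $g\in\mathcal S$ such that $0<g<1$ a.e. and both $\varphi_g$ and $\varphi_{1-g}$ are terminating. Then $m\ll\bar m\otimes\varphi_g$, and so $m\ll\mu^{\varphi_g}$ by Lemma 3.1(a). Lemma 3.1(b) and (4.1) give $gm=\theta\mu^{\varphi_g}$. In the same way, $(1-g)m=(1-\theta)\mu^{\varphi_{1-g}}$. ∎

### 4.2. Countably many stationary policies

Without σ-finiteness, we apply Proposition 3.1 repeatedly to its own first component.

**Proposition 4.1.** *Let $N$ be a terminating flow from $\nu$, let $\rho$ be a term of a full exhausting sequence of $N$, and let $U\in(0,1)$. Then*
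$$N=U\mu^\varphi+(1-U)N',$$
*where $\varphi$ is a terminating stationary policy with $\mu^\varphi\ge\rho$, and $N'$ is a full terminating flow from $\nu$.*

*Proof.* Choose $V\in(U,1)$ and $u_k\in(0,1)$ with $\prod_{k\ge0}u_k=V$. Put $V_k=\prod_{j<k}u_j$. We construct terminating flows $N_k$ from $V_k\nu$, increasing sets $B_k$, and stationary policies $\varphi_k$ such that

- $\bar N_k(B_k)<\infty$;
- $N_k$ has an exhausting sequence whose terms are at least $V_k\rho$ and follow $\varphi_k$ on $B_k$.

Start with $N_0=N$, $B_0=\emptyset$, and any $\varphi_0$. At stage $k$, discard enough initial terms of the exhausting sequence that the first remaining term $\rho^k$ satisfies
$$(N_k-\rho^k)(e)\le2^{-k}(1-u_k)V_k.$$
Choose $\varphi_{k+1}$, equal to $\varphi_k$ on $B_k$, so that $\rho^k$ follows $\varphi_{k+1}$ on $E$. Proposition 3.1 with $u=u_k$ gives a set $D$ and a decomposition $N_k=N_{k+1}+R_k$. Put $B_{k+1}=B_k\cup D$. The two properties are preserved, and (3.2) gives
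$$\mu_\nu^{\varphi_{k+1},B_{k+1}}(e)\ge1-2^{-k}. \tag{4.2}$$

Let $B=\bigcup_kB_k$, and let $\varphi$ be a stationary policy equal to $\varphi_k$ on each $B_k$. By (4.2), $\varphi$ terminates almost surely without leaving $B$. On $B_k\times A$ we have $m\ll\rho\ll N_k\ll\bar m\otimes\varphi$. Lemma 3.1(a) now yields $m\ll\mu^\varphi$. In particular, all the measures considered are carried by $B\times A$.

The sequence $(N_k)$ decreases, and it is eventually finite on each $B_j\times A$. Its limit $M$, taken on each of these sets, has a σ-finite marginal, follows $\varphi$, and satisfies $V\rho\le M\ll\mu^\varphi$. Since $N_jP(B_j)\le\bar N_j(B_j)<\infty$ and $N(e)=1$, dominated convergence gives
$$\bar M=V\nu+MP,\qquad M(e)=V.$$
By Lemma 3.1(b), $M=V\mu^\varphi$.

Letting $k\to\infty$ on each $B_j\times A$, we find that $N=V\mu^\varphi+R$. Here $R=\sum_kR_k$ is a terminating flow from $(1-V)\nu$. Finally,
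$$N=U\mu^\varphi+\frac UVR+\Big(1-\frac UV\Big)N.$$
The last two terms form a terminating flow from $(1-U)\nu$, which is full because $N$ is full. ∎

*Proof of Theorem 2.1(b).* Apply Lemma 3.2, taking for $\mathcal N$ the full terminating flows from $\nu$, and for $\mathcal C$ the occupation measures of terminating stationary policies. Its hypothesis is Proposition 4.1. ∎

## 5. Policies that need not terminate

In Section 4 the set $D$ was large because $M''(e)$ was known in advance. Without termination, we first decompose the flow into parts for which the normalized mass of a given set $\Gamma$ is almost unaffected by further splitting. This mass then takes over the role of the termination probability.

A flow is said to be *of type $(\varphi,B)$* if it has an exhausting sequence whose terms follow $\varphi$ on $B$. Such a flow itself follows $\varphi$ on $B$, so that (2.1) applies to it.

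**Lemma 5.1.** *Let $M$ be a σ-finite flow from $\eta$ of type $(\varphi,B)$. Let $\Gamma\subset K$ be a Borel set with $M(\Gamma)<\infty$, and let $\varepsilon\in(0,1)$. Then $M$ is a finite convex combination $\sum_{i=0}^np_iM_i$, with positive weights, of flows from $\eta$ of type $(\varphi,B)$, such that $p_0\le\varepsilon$ and the following holds for each $i\ge1$. The flow $M_i$ is of some type $(\varphi_i,B_i)$ with $B_i\supset B$ and $\varphi_i=\varphi$ on $B$, and*
$$M_i(\Gamma)\le\mu_\eta^{\varphi_i,B_i}(\Gamma)+\varepsilon.$$

*Proof.* See Appendix A.

**Proposition 5.1.** *Let $M$ be a σ-finite flow from $\eta$. Then*
$$M=\int_\Omega\mu_\eta^{\varphi_\omega}\,Q(\mathrm d\omega)+R,$$
*where $Q$ is a measure of mass $q\in[\frac12,1]$ on a Borel space $\Omega$, the stationary policies $\varphi_\omega$ are jointly measurable, and $R$ is a flow from $(1-q)\eta$. For $Q$-almost every $\omega$, the measure $\mu_\eta^{\varphi_\omega}$ has a σ-finite marginal and is absolutely continuous with respect to $M$.*

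*Proof.* See Appendix A.

The remainder $R$ may still contain most of $M$. The next lemma lets us incorporate a finite part of the flow into the stationary components.

**Lemma 5.2.** *Let $\rho$ be a subflow from $\nu$ with residual $\eta$ and with the same null sets as $m$. Suppose that $\mu_\eta^\varphi\ll m$ and that $\bar\mu_\eta^\varphi$ is σ-finite. If $M=\rho+\mu_\eta^\varphi$ follows $\psi$ on $E$, then $M=\mu^\psi$.*

*Proof.* See Appendix A.

*Proof of Theorem 2.1(c).* Let $\mathcal N$ be the set of full σ-finite flows from $\nu$, and let $\mathcal C$ be the set of occupation measures of mixtures of stationary policies. We verify the hypothesis of Lemma 3.2 for $\theta_i=\frac14(\frac34)^{i-1}$, so that $U_i=\frac14$.

Let $N\in\mathcal N$, and let $\rho=\rho_n$ be a term of a full exhausting sequence, with residual $\eta$. Then $N-\rho$ is a σ-finite flow from $\eta$, exhausted by $(\rho_j-\rho)_{j\ge n}$. By Proposition 5.1,
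$$N=qM+\big((1-q)\rho+R\big),\qquad M=\frac1q\int(\rho+\mu_\eta^{\varphi_\omega})\,Q(\mathrm d\omega)\ge\rho,$$
and $(1-q)\rho+R$ is a flow from $(1-q)\nu$.

Disintegrate $Q(\mathrm d\omega)(\rho+\mu_\eta^{\varphi_\omega})(\mathrm dx,\mathrm da)$ with respect to its σ-finite marginal in $(\omega,x)$. This gives jointly measurable stationary policies $\psi_\omega$ such that $\rho+\mu_\eta^{\varphi_\omega}$ follows $\psi_\omega$ for almost every $\omega$. By Lemma 5.2, $M\in\mathcal C$.

With $c=1/(4q)\le\frac12$, we have
$$N=\tfrac14M+c\big((1-q)\rho+R\big)+(1-c)N.$$
The last two terms form a full σ-finite flow from $\frac34\nu$. Lemma 3.2 therefore expresses $m$ as a countable convex combination of elements of $\mathcal C$, and such a combination belongs to $\mathcal C$. ∎

## 6. Examples

The four examples below correspond to the four entries of the table in Section 1.

**Example 6.1.** (*One policy is not enough in Theorem 2.1(a).*) This is an elementary instance of the phenomenon found in [9]. Let $E=\{0,1,\dots\}$ and $\nu=\delta_0$. In a state $n\ge1$ one may move up or down by one step. In state 0 one may move up or terminate.

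The policy $\pi$ draws $n\ge0$ with probability $2^{-n-1}$. It moves up to $n$, makes $8^n$ round trips to $n+1$, returns to 0, and terminates. It is terminating and σ-finite, with
$$\mu^\pi(n,\text{up})=\mu^\pi(n+1,\text{down})=c_n:=2^{-n-1}(1+8^n).$$
A stationary policy with the same occupation measure must move up from $n\ge1$ with probability $c_n/(c_{n-1}+c_n)$, and from 0 with positive probability. As $\sum_n1/c_n<\infty$, it escapes to infinity with positive probability. This contradicts termination.

**Example 6.2.** (*Finitely many are not enough in Theorem 2.1(b).*) In the stopping problem on a single state, let $\tau$ be almost surely finite with infinite mean. The corresponding policy is not σ-finite, and Corollary 2.1 applies.

This model also shows that the components must be allowed to randomize. Its only terminating deterministic stationary policy stops at once.

**Example 6.3.** (*Countably many are not enough in Theorem 2.1(c).*) Put $k_n=2^n$, $L_n=k_1\cdots k_n$, and
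$$\varepsilon_1=\tfrac12,\qquad\varepsilon_{n+1}=2^{-n}\varepsilon_n^{k_n}/L_{n+1}.$$
Let $E$ be the rooted tree in which each vertex of depth $n-1$ has $k_n$ ordered children. The process starts at the root and never terminates. There are two actions.

- *Descend* moves to the first child.
- *Shift* is available at a vertex of depth $n\ge1$ that is not a last child. It moves to the next sibling with probability $\varepsilon_n$, and to the parent otherwise.

The policy $\pi$ draws a uniformly distributed infinite ray. It descends at the vertices of that ray and shifts at their earlier siblings. Each attempt to reach the vertex of depth $n$ on the ray succeeds with probability at least $\varepsilon_n^{k_n}$. After a success, the subtree of that vertex is never left. Thus every state has finite occupation, and $\pi$ is σ-finite.

*We claim that no countable mixture of stationary policies has occupation measure $\mu^\pi$.*

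Under any σ-finite policy, each vertex is visited finitely often, so the trajectory converges to a ray. Let $F$ be the distribution of this ray. Write $F(v)$ for the probability that it passes through $v$, and $N(v)$ for the expected number of entrances into the subtree rooted at $v$. Then $F(v)$ is $N(v)$ minus the expected number of shifts at $v$. Both quantities are therefore linear in the occupation measure. Under $\pi$, at depth $n$, we have $F(v)=1/L_n$ and $N(v)\le\varepsilon_n^{-k_n}$.

Suppose that the claim is false, and let $\varphi$ be a component of weight $1/C>0$. From now on, $F$ and $N$ refer to $\varphi$. At depth $n$,
$$F(v)\le C/L_n,\qquad N(v)\le C\varepsilon_n^{-k_n}. \tag{6.1}$$
In particular, $F$ has no atoms.

Call a vertex $v$ of depth $n$ *good* if its later siblings have total $F$-mass at least $1/L_n$. They can be reached only through a successful shift at $v$, and so
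$$\varepsilon_nN(v)\ge1/L_n\quad\text{if }v\text{ is good}. \tag{6.2}$$
Among the children of a given vertex, those that are not good form a final segment. By (6.1), applied to its first member, this segment has mass at most $(C+1)/L_n$. Hence the vertices of depth $n$ that are not good have total mass at most $(C+1)/k_n$. By the Borel–Cantelli lemma, there is a ray $(v_n)$ with $F(v_n)>0$ for all $n$ and with $v_n$ good for all large $n$.

Record the successive visits to this ray, deleting consecutive repetitions. Since $\varphi$ is stationary, the result is a birth-and-death chain, which is killed when no further move along the ray occurs. From $v_n$, the expected numbers of moves to $v_{n+1}$, moves to $v_{n-1}$, and killings are respectively $N(v_{n+1})$, at most $N(v_n)$, and at most 1. The transition probabilities are proportional to these numbers. By (6.1) and (6.2), for large $n$ the probability of not moving to $v_{n+1}$ is at most
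$$\frac{N(v_n)+1}{N(v_{n+1})}\le(C+1)\varepsilon_n^{-k_n}\varepsilon_{n+1}L_{n+1}=(C+1)2^{-n}.$$
This is summable, and every $v_n$ is reached with positive probability. So the trajectory converges to this particular ray with positive probability. This contradicts the absence of atoms and proves the claim.

**Example 6.4.** (*No mixture need exist without either hypothesis.*) Take a single state, actions $0,1,2,\dots$, and no termination. The policy that uses action $t$ at time $t$ gives occupation 1 to every action. A mixture of stationary policies gives each action occupation 0 or $\infty$.

**Remark 6.1.** Example 6.4 uses infinitely many actions. We do not settle whether a mixture always exists when the action set is finite and the policy is neither terminating nor σ-finite.

## Appendix A

### A.1. Proof of Proposition 3.1

*The order of priority.* Let $\lambda$ be a finite measure on $E$ equivalent to $\bar M$. Since $\bar M=\eta+MP$, we have $\eta\ll\lambda$, and $NP\ll\lambda$ for every measure $N\le M$. Choose finite densities $H_n$ of $\bar\rho_n$, nondecreasing in $n$. Put $H_{-1}=0$, $\rho_{-1}=0$, and $H=\lim_nH_n$. Disintegrate the increments as
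$$\rho_n-\rho_{n-1}=\big((H_n-H_{n-1})\lambda\big)\otimes\psi_n,$$
where $\psi_0=\varphi$, and $\psi_n=\varphi$ on $B$ for all $n$. For measurable $0\le w\le H$, define
$$\Phi(w)=\sum_{n\ge0}\big((w\wedge H_n-w\wedge H_{n-1})\lambda\big)\otimes\psi_n.$$
The marginal of $\Phi(w)$ is $w\lambda$. The map $\Phi$ is increasing and commutes with increasing limits. Moreover, $\Phi(H_n)=\rho_n$ and $\Phi(H)=M$.

*The first part.* Put $w_0=uH_0$ and define
$$w_{j+1}\lambda=u\eta+\Phi(w_j)P.$$
Since $\Phi(w_0)=u\rho_0$ is a subflow from $u\eta$, we have $w_0\le w_1$. By induction, with a suitable choice of versions, $w_j\le w_{j+1}\le H$ and $\lambda(w_j)<\infty$. Thus $\rho_j'=\Phi(w_j)$ is an increasing sequence of subflows from $u\eta$, each at least $u\rho_0$. With $w=\lim_jw_j$ and $M'=\Phi(w)$, we get
$$\bar M'=w\lambda=u\eta+M'P. \tag{A.1}$$
Let $D=\{w<H_0\}$. On $D$, only the term $n=0$ contributes to $\Phi(w_j)$. This proves (a).

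*The second part.* Put $\rho''_n=\rho_n-\Phi(w\wedge H_n)$. This is the sum of the unused portions of the first $n+1$ increments. Hence $\rho_n''$ follows $\varphi$ on $B$ and increases to a measure $M''$ such that
$$M'+M''=M,\qquad M''\le\rho''_0+(M-\rho_0). \tag{A.2}$$
The marginal $\bar\rho_n''=(H_n-w)^+\lambda$ vanishes outside $\{w<H_n\}$. On this set, (A.1) gives
$$\bar\rho''_n=\bar\rho_n-w\lambda\le\eta+\rho_nP-u\eta-\Phi(w\wedge H_n)P=(1-u)\eta+\rho_n''P.$$
So each $\rho_n''$ is a subflow from $(1-u)\eta$.

If $M$ is σ-finite, subtracting (A.1) from the equation for $M$ shows that $M''$ is a flow. If $M$ is terminating, the inequalities $M'(e)\le u\eta(E)$ and $M''(e)\le(1-u)\eta(E)$ must both be equalities. Then $M''$ is a flow by Remark 3.1(a), and both parts are terminating.

*The estimate.* Write $\rho_0''=\alpha\otimes\varphi$, where $\alpha$ is carried by $D$. Since $\rho''_0$ is a subflow, there is a function $p\colon E\to[0,1]$, vanishing outside $D$, such that
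$$\alpha=\big((1-u)\eta+\alpha P_\varphi\big)\mathbb I_p.$$
The minimal solution of this equation is
$$\alpha^\circ=(1-u)\sum_{t\ge0}\eta\,\mathbb I_p(P_\varphi\mathbb I_p)^t,$$
and $\alpha^\circ\otimes\varphi\le(1-u)\mu_\eta^{\varphi,D}$.

The finite measure $\kappa=\alpha-\alpha^\circ$ satisfies $\kappa=\kappa P_\varphi\mathbb I_p\le\kappa P_\varphi$. Comparing total masses, we see that $\kappa=\kappa P_\varphi$. Now subtract $\kappa\otimes\varphi$ from $M''$ and from every $\rho_n''$, and add it to $M'$ and to every $\rho'_j$. This changes no residual, and it preserves (a), (A.2), and the properties of the second part established above. The new $\rho_0''$ is $\alpha^\circ\otimes\varphi$, so (A.2) gives (3.1).

In the terminating case, integrating $e$ in (3.1) gives (3.2). ∎

### A.2. Proof of Lemma 3.1

(a) We show by induction that $\bar m_t\ll\nu P_\varphi^t$ and $m_t\ll(\nu P_\varphi^t)\otimes\varphi$. The first relation holds for $t=0$. Assume it for some $t$. Then $\bar m_t$ is carried by $B$.

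Let $\Gamma$ be a null set of $(\nu P_\varphi^t)\otimes\varphi$, with sections $\Gamma_x$. The set $C=\{x:\varphi(\Gamma_x\mid x)>0\}$ is $\bar m_t$-null. The part of $\Gamma$ lying over $B\setminus C$ is $(\bar m\otimes\varphi)$-null, and hence $m$-null. Thus $m_t(\Gamma)=0$, which is the second relation. Applying $P$ gives the first relation for $t+1$.

(b) By (2.1), $\mu^\varphi\le M$. The σ-finite measure $\kappa=\bar M-\bar\mu^\varphi$ satisfies $\kappa=\kappa P_\varphi$ and $\kappa(e_\varphi)=0$. Hence $\kappa(f)=0$, where $f=\sum_tP_\varphi^te_\varphi$ is the probability of termination as a function of the initial state. Since $\varphi$ is terminating, $f=1$ holds $\bar\mu^\varphi$-a.e., and therefore $\kappa$-a.e. Thus $\kappa=0$. ∎

### A.3. Proof of Lemma 3.2

Starting from $N_0=m$, we use the hypothesis repeatedly to obtain
$$m=\sum_{j\le i}\theta_jM_j+r_iN_i,\qquad M_j\in\mathcal C,\quad N_i\in\mathcal N.$$
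It remains to specify the choice of $\rho$ at each stage.

Let $\lambda$ be a finite measure on $K$ equivalent to $m$. Let $h$ and $f_i$ be the densities of $m$ and $\sum_{j\le i}\theta_jM_j$, and put
$$d_{i,k}=(h\wedge k-f_i)^+.$$
This function is bounded, and $d_{i,k}\lambda\le r_iN_i$. At stage $i$ we may therefore choose $\rho$ so far along a full exhausting sequence of $N_i$ that the density $p$ of $r_i\rho$ satisfies
$$\lambda\big((d_{i,i}-p)^+\big)\le2^{-i}r_{i+1}.$$
Since $M_{i+1}\ge\rho$, we have $f_{i+1}\ge f_i+U_ip$. Consequently, for $k\le i$,
$$d_{i+1,k}\le(d_{i,k}-U_ip)^+\le(1-U_i)d_{i,k}+(d_{i,i}-p)^+.$$
As $1-U_i=r_{i+1}/r_i$, it follows that
$$\frac{\lambda(d_{i+1,k})}{r_{i+1}}\le\frac{\lambda(d_{i,k})}{r_i}+2^{-i}.$$
Thus $\lambda(d_{i,k})=O(r_i)\to0$ for each fixed $k$. Hence $h\wedge k\le\lim_if_i\le h$ a.e. for all $k$, and so $\lim_if_i=h$ a.e. ∎

### A.4. Proof of Lemma 5.1

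Put $u=1-\varepsilon/3$ and $L=3M(\Gamma)/\varepsilon$. For $a,b\ge0$, let
$$\Delta(a,b)=\sqrt{ua+(1-u)b}-u\sqrt a-(1-u)\sqrt b\ \ge0.$$
By strict concavity and compactness, there is $c>0$ such that $\Delta(a,b)\ge c$ whenever $ua+(1-u)b\le L$ and $|a-b|\ge\varepsilon/2$.

Consider all representations of $M$ as a finite convex combination $\sum_is_iN_i$, with positive weights, of flows from $\eta$ of type $(\varphi,B)$. Choose one for which $\sum_is_i\sqrt{N_i(\Gamma)}$ is within $c\varepsilon/3$ of its infimum.

For each $i$, choose a term $\rho^i$ of the corresponding exhausting sequence with $(N_i-\rho^i)(\Gamma)\le(1-u)\varepsilon/2$. Choose $\varphi_i$, equal to $\varphi$ on $B$, so that $\rho^i$ follows $\varphi_i$ on $E$. After normalization, Proposition 3.1 gives
$$N_i=uN_i'+(1-u)N_i'',$$
where $N_i'$ and $N_i''$ are flows from $\eta$ of types $(\varphi_i,B_i)$ and $(\varphi,B)$, respectively, and $B_i=B\cup D_i$. By (3.1),
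$$N_i''(\Gamma)\le\mu_\eta^{\varphi_i,B_i}(\Gamma)+\varepsilon/2. \tag{A.3}$$

These flows form another representation of $M$ of the same kind. Therefore
$$\sum_is_i\,\Delta\big(N_i'(\Gamma),N_i''(\Gamma)\big)\le c\varepsilon/3.$$
The indices with $N_i(\Gamma)>L$ have total weight at most $\varepsilon/3$, by Markov's inequality. Among the others, those with $|N_i'(\Gamma)-N_i''(\Gamma)|\ge\varepsilon/2$ also have total weight at most $\varepsilon/3$.

For each remaining index, keep $N_i'$ with weight $us_i$. By (A.3), it satisfies the required inequality. Combine all the other pieces, including every $N_i''$, into $p_0M_0$. Then $0<p_0\le\varepsilon$. ∎

### A.5. Proof of Proposition 5.1

*Construction.* Choose $\Gamma_k\uparrow K$ with $M(\Gamma_k)<\infty$, and put $\varepsilon_k=2^{-k-1}$ for $k\ge1$. We build a tree whose root is $M$, with $B=\emptyset$. To obtain level $k$, apply Lemma 5.1 with $\Gamma_k$ and $\varepsilon_k$ to every flow of level $k-1$. Discard the component with index 0, and keep the others as children.

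A node $s$ of level $k$ carries a flow $M_s$ of type $(\varphi_s,B_s)$ and a weight $p_s$, the product of the weights along its path. With $\mu_s=\mu_\eta^{\varphi_s,B_s}$, we have
$$\mu_s\le M_s,\qquad M_s(\Gamma_k)\le\mu_s(\Gamma_k)+\varepsilon_k. \tag{A.4}$$

Choose successive indices at random according to the weights, stopping if a 0 is drawn. Let $Q$ be the resulting measure on the compact space $\Omega$ of infinite branches. Its mass $q$ is at least $1-\sum_k\varepsilon_k=\frac12$. The weighted sum $R$ of the discarded flows is a flow from $(1-q)\eta$. The measure $T=M-R$ is the decreasing limit of $\sum_{|s|=k}p_sM_s$, and it satisfies $\bar T=q\eta+TP$.

For a branch $\omega$, let $B_\omega$ be the union of the sets $B_s$ along it. Define $\varphi_\omega$ to be $\varphi_s$ on each such $B_s$, and a fixed stationary policy outside $B_\omega$. This is jointly measurable. The measures $\mu_s$ increase along $\omega$ to $\mu_\omega:=\mu_\eta^{\varphi_\omega,B_\omega}$. Hence $\mu_\omega\ll M$, and the first inequality in (A.4) gives
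$$\int\mu_\omega\,Q(\mathrm d\omega)\le T. \tag{A.5}$$

*Equality in (A.5).* For $s$ of level $k$, let $q_s$ be the $Q$-measure of the branches through $s$. The flows discarded below $s$ have total weight $p_s-q_s$, and each dominates $\mu_s$ by (2.1). Consequently,
$$T(\Gamma_k)\le\sum_{|s|=k}\big[p_sM_s(\Gamma_k)-(p_s-q_s)\mu_s(\Gamma_k)\big]\le\varepsilon_k+\int\mu_\omega(\Gamma_k)\,Q(\mathrm d\omega).$$
The difference of the two sides of (A.5) thus gives mass at most $\varepsilon_k$ to $\Gamma_k$. As $\Gamma_k\uparrow K$, this difference is zero.

*Removal of the sets $B_\omega$.* We have $\bar\mu_\omega=(\eta+\mu_\omega P)\mathbb I_{B_\omega}$. Integrate this identity and compare it with $\bar T=q\eta+TP$. Since $\bar T$ is σ-finite, we obtain
$$\int(\eta+\mu_\omega P)(B_\omega^c)\,Q(\mathrm d\omega)=0.$$
So, for almost every $\omega$, the process never leaves $B_\omega$, and $\mu_\omega=\mu_\eta^{\varphi_\omega}$. Finally, $\bar\mu_\omega$ is σ-finite for almost every $\omega$, because $\bar T$ is σ-finite. ∎

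### A.6. Proof of Lemma 5.2

We have $\bar M=\nu+MP$, so $\mu^\psi\le M$ by (2.1). Write $\bar M-\bar\mu^\psi=y\bar M$ with $y\colon E\to[0,1]$. Then $y\bar M=(yM)P$. We must show that $y=0$ a.e.

Define a measure $\beta$ on $E$ by
$$\beta(C)=\int_Cy^2\,\mathrm d\nu+\int_K\int_C\big(y(x)-y(x')\big)^2P(\mathrm dx'\mid x,a)\,M(\mathrm dx,\mathrm da).$$
Expanding the square on sets of finite $\bar M$-measure gives $y^2\bar M+\beta=(y^2M)P$. With $\kappa=y^2\bar\mu_\eta^\varphi$, this reads
$$w:=\kappa+y^2\bar\rho+\beta=(y^2\rho)P+\kappa P_\varphi.$$
The measure $w$ is σ-finite, since $w\le MP\le\bar M$. Write $\kappa=w\mathbb I_p$ with $0\le p\le1$, and iterate:
$$w=\sum_{t<n}(y^2\rho)P(\mathbb I_pP_\varphi)^t+w(\mathbb I_pP_\varphi)^n.$$
The last term is at most $\kappa P_\varphi^n\le\sum_{t\ge n}\eta P_\varphi^t$. This tends to 0 on sets of finite $\bar\mu^\varphi_\eta$-measure.

Thus $w$ is the occupation measure of a chain started from $(y^2\rho)P$ and killed with probability $1-p$ before each transition. The killed mass cannot exceed the initial mass, so
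$$\bar\rho(y^2)+\beta(E)=w(1-p)\le\big((y^2\rho)P\big)(E)\le\bar\rho(y^2).$$
Since $\rho$ is finite, $\beta=0$. Hence $y=0$ holds $\nu$-a.e., and $y(x')=y(x)$ for $(M\otimes P)$-almost every transition. As $m_t\ll M$, induction gives $\bar m_t(y)=0$ for all $t$. Finally, $M\ll m$ implies that $y=0$ holds $\bar M$-a.e. ∎
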